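# SYMMETRIC OUTLIERS AND β-MIXING COMPOUND IN ADDITIVE NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract*: We determine the rate at which an additive component can be estimated when a fixed fraction, at most one half, of the sample consists of symmetric outliers with arbitrarily distributed regressors. The sample is stationary, with $\beta$-mixing coefficients at most $bk^{-\delta}$ for some $\delta>1$. The components have $r\ge1$ bounded derivatives. The clean observations have a design density bounded above and below, and symmetric unimodal errors of bounded variance. The pointwise minimax risk is of exact order $n^{-r/(2r+D)}$, for any fixed number of regressors. For normal or symmetric unimodal outliers, $D=4\delta/(3\delta-1)$. This exceeds both the value $1+1/\delta$ caused by dependence alone and the value $4/3$ caused by the outliers alone. For general symmetric outliers, $D=2$ for every $\delta>1$. The rates are attained by M type estimators tuned to the model constants. For normal or unimodal outliers, every estimator that discards the responses beyond a fixed threshold is polynomially slower.

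*Short Running Title.* Outliers and Mixing in Additive Regression

*Key words and phrases*: Absolute regularity, additive model, M estimator, minimax lower bound, outliers, redescending score.

## 1. Introduction

Additive models allow a multivariate regression function to be estimated at the univariate rate $n^{-r/(2r+1)}$, see Stone (1985). Tamine, Härdle and Yang (2002), henceforth THY, proposed a marginal integration M estimator of the components. Their Theorem 3 bounds its smoothed influence function in the response and in the regressors. Their Theorem 4 states asymptotic normality at a univariate rate when the errors are conditionally symmetric. The only condition on the dependence is $k^\delta\beta_k\to0$ for some $\delta>1$. Related limit theorems are due to Kong, Linton and Xia (2010) and Boente and Martínez (2017). Each of these theorems concerns one fixed law with a bounded design density.

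A robust procedure should work uniformly over a contamination neighbourhood. With arbitrary outliers, a fixed contamination level already rules out consistency, see Du et al. (2018) and Li and Neykov (2026). Symmetric outliers cause no bias, so one may hope to make the univariate rate of THY uniform over them. We show that no estimator can do so, and we find the exact loss.

The loss comes from an interaction between outliers and dependence. A window of width $h$ around the point of interest holds a fraction of order $h$ of clean observations. Place normal outliers of standard deviation $\sigma$ in this window. A fraction $M\approx1/\sigma$ of them have moderate responses and mask the clean observations. The mixing condition lets an event of probability $M$ persist for about $M^{-1/\delta}$ steps, so the masking outliers can be much more dependent than the outliers as a whole. With $\theta=1-1/\delta$, the information per observation about a local shift is then of order $h^2M^{-\theta}$ from the clean data and $M^2$ from the outliers. The worst $M$ leaves $h^{4/(2+\theta)}=h^{4\delta/(3\delta-1)}$, in place of the usual $h$.

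We also construct an estimator that matches this bound. Its score redescends to a small positive level that depends on $n$ and $\delta$. The score in the simulations of THY redescends to zero, and we show that discarding large responses in this way costs a power of $n$.

The closest earlier work concerns independent data. Liang and Yuan (2020) and Compton and Valiant (2024) estimate the common mean of $N$ normal variables, of which $s\ge N^{1/4}$ have variance at most one. They find the optimal error $(N/s^4)^{1/6}$ up to logarithms. See Han, Shetty and Shkrob (2026) and Compton and Schramm (2026) for later developments, including linear regression. Putting $N=n$ and $s=nh$ predicts our value $D=4/3$ for independent samples. We borrow from this literature the intermediate outlier variance and the idea of testing balance at shifted locations. The value $D=2$ for independent samples reflects the least Fisher information of Huber (1964) when contamination approaches one.

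The value $1+1/\delta$ corresponds to a classical covariance bound, see Rio (2017), and chains with long holding times are a standard source of examples, see Doukhan, Massart and Rio (1994). Fitting a series pilot before a local smoother goes back to Horowitz and Mammen (2004). To our knowledge, the joint exponent $4\delta/(3\delta-1)$ is new. So are the matching upper bounds, which hold under mixing, with unknown nuisance components and an arbitrary outlier design, and without logarithmic factors.

Section 2 gives the model and the lower bounds. Section 3 presents the estimator and its risk. Section 4 illustrates the exponents and states the scope of the results. All proofs are in the Appendix.

## 2. Lower bounds for an additive component

### 2.1 Model specification

Fix integers $d,r\ge1$ and constants $L>0$, $b>0$, $f_0\in(0,1]$ and $\delta\in(1,\infty]$. Put $\theta=1-1/\delta$. The letters $c,C$ denote positive constants that depend only on these quantities, unless stated otherwise. The contamination level $\nu\in[0,1/2]$ may vary with $n$.

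- (A1) The sequence $(\mathbf X_i,Y_i)$ is strictly stationary, with $\beta_k\le bk^{-\delta}$ for all $k\ge1$. When $\delta=\infty$, it is independent.
- (A2) We have $\mathbf X\in[0,1]^d$ and
$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\mu+\sum_{j=1}^d m_j(x_j),\qquad Em_j(X_j)=0 .$$
Here $|\mu|\le L$, and each $m_j$ has continuous derivatives of orders $0,\dots,r$ bounded by $L$.
- (A3) The law of $(\mathbf X,\varepsilon)$ is $P=(1-\nu)P^{\rm in}+\nu P^{\rm out}$. Under $P^{\rm in}$, the density of $\mathbf X$ lies between $f_0$ and $1/f_0$ on $[0,1]^d$, and the law of $\varepsilon$ given $\mathbf X$ is symmetric and unimodal with variance at most one.
- (A4) Under $P^{\rm out}$, the law of $\mathbf X$ is arbitrary. The law of $\varepsilon$ given $\mathbf X$ is symmetric (class S), symmetric and unimodal (class U), or $N(0,\sigma^2)$ with a constant $\sigma\ge1$ (class N).

Symmetry is always about zero, and N $\subset$ U $\subset$ S. The coefficient $\beta_k$ is the total variation distance between the joint law of the past and the future at lag $k$ and the product of their laws. As in THY, symmetry concerns the law of a single observation, and nothing is assumed about joint densities at different times.

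Fix a coordinate $\alpha$ and a point $t\in(0,1)$. For each class, let
$$R_n=\inf_{T}\ \sup\ E|T-m_\alpha(t)|,$$
where $T$ is any estimator based on $n$ observations and the supremum is over all sequences satisfying (A1) to (A4). Define
$$M(h)=h+\nu\quad\text{in class S},\qquad M(h)^{2+\theta}=h^2(h+\nu)^\theta\quad\text{in classes U and N}. \tag{1}$$
The function $M$ increases, $M(h)\ge h$, and $M(h)/h$ is nonincreasing. Let $h_n$ be the unique solution of
$$nh^{2r+2}=M(h)^\theta. \tag{2}$$
Equivalently, $nh^{2r+D_0}=(1+\nu/h)^{D-D_0}$, where
$$D_0=1+\frac1\delta,\qquad D=2\ \text{ in class S},\qquad D=\frac4{2+\theta}=\frac{4\delta}{3\delta-1}\ \text{ in classes U and N}. \tag{3}$$

### 2.2 The joint cost of outliers and dependence

The first lemma shows how much information (A1) can remove. A piece of the marginal law with mass $p$ loses a factor $p^{1/\delta}$.

**Lemma 1** *Let $Q$ be a probability measure on a Borel space. Let $Q_1,Q_2$ be measures with $Q_1+Q_2\le Q$ and masses $p_1\le1/2$ and $p_2$. Let $Q'=Q+u_1Q_1+u_2Q_2$, where $u_s\ge-1$ and $\int u_s\,dQ_s=0$. There are two stationary sequences satisfying (A1), with marginal laws $Q'$ and $Q$, such that the Kullback–Leibler divergence between the laws of their first $n$ terms satisfies*
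$$\mathrm{KL}\le C\sum_{s=1}^2\big(1+np_s^{1/\delta}\big)\int u_s^2\,dQ_s .$$

**Theorem 1** *Under (A1) to (A4), in each of the three classes, $R_n\ge ch_n^r$ for all $n$ larger than a number that does not depend on $\nu$. This remains true if the clean design is uniform, the clean errors are standard normal, and $\mu$ and the other components are known to vanish.*

### 2.3 The cost of rejecting outliers

Fix $c_0>0$. Let $Y^*=Y$ if $|Y|\le c_0$, and let $Y^*$ be a symbol $*$ otherwise. Call an estimator *rejecting* if it depends only on the pairs $(\mathbf X_i,Y_i^*)$. The estimator of THY is rejecting, for a suitable $c_0$, when its score and kernel have compact support and its estimating equation is solved within a fixed bounded interval.

**Theorem 2** *Fix $\nu\in(0,1/2]$ and $c_0>0$. Under (A1) to (A4), for large $n$, every rejecting estimator has maximal risk at least $c\,n^{-r/(2r+D^*)}$, where*
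$$D^*=2-\frac\theta3=\frac{5\delta+1}{3\delta}\ \text{ in class N},\qquad D^*=2\ \text{ in class U}.$$
*Here $c$ also depends on $\nu$ and $c_0$.*

Both values exceed $4/(2+\theta)$, since $(6-\theta)(2+\theta)>12$ for $0<\theta\le1$.

## 3. A partially redescending additive estimator

### 3.1 Score functions

We use two bounded, odd and smooth scores,
$$\Psi^\circ(y)=\frac{y}{\sqrt{1+y^2}},\qquad \Psi_\tau(y)=\frac{y}{(1+y^2)^2}+\tau\,\Psi^\circ(y),\quad 0<\tau\le1 .$$
The second one redescends to the level $\tau$, so it retains the sign of a gross outlier.

**Lemma 2** *Let $\varepsilon$ be symmetric and $\Psi=\Psi^\circ$, or let $\varepsilon$ be symmetric and unimodal and $\Psi=\Psi_\tau$. Put $\kappa=E\Psi(\varepsilon+1)$. The following hold with constants that do not depend on $\tau$ or on the law of $\varepsilon$.*

*(i) For each $B\ge1$, we have $\kappa/C_B\le E\Psi(\varepsilon+u)/u\le C_B\kappa$ whenever $0<|u|\le B$, and $\kappa>0$.*

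*(ii) If $E\varepsilon^2\le1$, then $\kappa\ge c$.*

*(iii) For $\Psi_\tau$, we have $E(1+\varepsilon^2)^{-1}\le C\kappa/\tau$.*

### 3.2 Estimation procedure

Let $J=\lceil1/h_n\rceil$ and $h=1/J$. Partition $[0,1]$ into $J$ intervals of length $h$, called cells. For a cell $I$, write $\langle j,I\rangle=\{\mathbf x:x_j\in I\}$.

Write $m=\bar\mu+\sum_j\bar m_j$ with $\int_0^1\bar m_j=0$. Let $g_j^0$ be the $L^2[0,1]$ projection of $\bar m_j$ on the functions that are polynomials of degree less than $r$ on each cell. Then $\int g_j^0=0$ and $\sup|g_j^0-\bar m_j|\le Ch^r$. Fix $A=A(d,r,L)$ that bounds $|\bar\mu|$ and all $|g_j^0|$.

Take four blocks of $N=\lfloor n/7\rfloor$ consecutive observations, numbered 0 to 3 and separated by gaps of length $N$. We write $P_N$ for the average over the block in use, and $\hat P$ for the average over block 0. Ties are broken lexicographically.

The basic operation is a *local fit*. Its inputs are a block, a coordinate $j$, a cell $I$, a set $G\subset[0,1]^{d-1}$, an offset function $o$ on $G$, and a score $\Psi$. Cut $I$ into $2r$ equal intervals and let $I_1,\dots,I_r$ be every second one. Put $G_k=\{\mathbf x:x_j\in I_k,\ \mathbf x_{(-j)}\in G\}$ and
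$$S_k(q)=P_N\Big[1_{G_k}(\mathbf X)\,\Psi\big\{Y-o(\mathbf X_{(-j)})-q(X_j)\big\}\Big].$$
Consider the pairs $(q,s)$ in which $q$ is a polynomial of degree less than $r$ with $\sup_I|q|\le A$, and $s\in[0,1]$. Call a pair feasible if
$$S_k(q-s)\ge0\ge S_k(q+s),\qquad k=1,\dots,r. \tag{4}$$
The local fit $\hat q$ is the polynomial of a feasible pair with the smallest $s$. It is zero if no pair is feasible.

The estimator is built in four steps.

- *Trimming (block 0).* For each $j$, call *light* the $\lceil J/2\rceil$ cells $I$ with the smallest $\hat P\langle j,I\rangle$. For each light $(j,I)$ and each $l\ne j$, *keep* the $\lceil J/2\rceil$ cells $I'$ with the smallest $\hat P(\langle j,I\rangle\cap\langle l,I'\rangle)$.
- *Pilot (block 1).* Let $\tilde m=\tilde\mu+\sum_j\tilde m_j$ minimize $P_N\sqrt{1+\{Y-g(\mathbf X)\}^2}$ over $g=a+\sum_jg_j$. Here $|a|\le A$, and each $g_j$ is a cellwise polynomial of degree less than $r$ with $\int g_j=0$ and $|g_j|\le A$.
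- *Nuisance components (block 2).* For each $j\ne\alpha$ and each light cell $I$, let $\check m_j$ on $I$ be the local fit with score $\Psi^\circ$. The set $G$ is the product over $l\ne j$ of the unions of kept cells, and $o=\tilde\mu+\sum_{l\ne j}\tilde m_l$.
- *Target component (block 3).* On every cell of coordinate $\alpha$, let $\hat g$ be the local fit in which $G$ is the product over $j\ne\alpha$ of the unions of light cells, and $o=\tilde\mu+\sum_{j\ne\alpha}\check m_j$. The score is $\Psi^\circ$ in class S, and $\Psi_\tau$ with $\tau=h/M(h)$ in classes U and N.

Finally, set $\hat m_\alpha(t)=\hat g(t)-\hat P\hat g(X_\alpha)$.

The third step is there because the outliers may sit where the pilot is poor. It replaces the average accuracy of the pilot by accuracy on every light cell.

### 3.3 Asymptotic analysis

Put $e_{l,I}=\sup_I|\tilde m_l-\bar m_l|$ and
$$\rho=h^r+|\tilde\mu-\bar\mu|+\sum_{l=1}^d\Big(h\sum_Ie_{l,I}^2\Big)^{1/2}.$$

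**Lemma 3** *Under (A1) to (A4), $E\rho\le Ch^r$.*

Let $\kappa(\mathbf x)=E\{\Psi(\varepsilon+1)\mid\mathbf X=\mathbf x\}$ and $\mathcal K_k=P[1_{G_k}\kappa]$, where $PF$ denotes the integral of $F$.

**Lemma 4** *Assume (A1) to (A4), with class U or N if the score is $\Psi_\tau$. Consider a local fit with nonrandom $G$ and $o$, where $G$ has Lebesgue measure at least $2^{1-d}$ and $|o|\le dA$. Let $e=m-\bar m_j-o$ and $p_*\ge P\langle j,I\rangle$. Then $\mathcal K_k\ge ch$ and*
$$E\sup_I|\hat q-\bar m_j|\le C\Big\{h^r+\frac{V}{h\sqrt n}+\sum_{k=1}^r\frac{P[1_{G_k}\kappa|e|]}{\mathcal K_k}\Big\},$$
*where $V=p_*^{\theta/2}$ for $\Psi^\circ$, and $V=(h/\tau)^{\theta/2}+\tau p_*^{\theta/2}$ for $\Psi_\tau$.*

**Theorem 3** *Under (A1) to (A4), in each of the three classes and for $n\ge7$,*
$$\sup_{t\in[0,1]}E|\hat m_\alpha(t)-m_\alpha(t)|\le Ch_n^r .$$

Combining Theorems 1 and 3 and solving (2) gives the main result.

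**Corollary 1** *Under (A1) to (A4), for large $n$ and uniformly in $\nu\in[0,1/2]$,*
$$R_n\asymp n^{-r/(2r+D_0)}+\Big(\frac{\nu^{D-D_0}}n\Big)^{r/(2r+D)},$$
*with $D_0$ and $D$ as in (3). In particular, $R_n\asymp n^{-r/(2r+D)}$ for fixed $\nu>0$.*

## 4. Illustration and scope

The table gives the effective dimension $D$ in the rate $n^{-r/(2r+D)}$, for fixed $\nu>0$ in the last three columns.

| | no outliers | normal or unimodal | normal, rejecting estimators | symmetric |
|---|---|---|---|---|
| independent | 1 | 4/3 | at least 5/3 | 2 |
| $\delta=3$ | 4/3 | 3/2 | at least 16/9 | 2 |
| $\delta=2$ | 3/2 | 8/5 | at least 11/6 | 2 |
| $\delta\downarrow1$ | 2 | 2 | at least 2 | 2 |

At $\delta=3$, dependence alone and normal outliers alone each give $4/3$, while together they give $3/2$. Against general symmetric outliers at a fixed level, dependence has no further effect on the rate. Class N has the normal mixture errors simulated in THY, but the outliers may have any variance and a design of their own.

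Theorem 3 requires no smoothness of the design and holds for every $r\ge1$ in every fixed dimension. By comparison, the bandwidth conditions of THY force $r>2d+1$. Theorem 3 is a risk bound only, and the estimator uses $r$, $L$, $\delta$, $\nu$ and the class. We do not treat adaptation or limit laws.

The lower bounds concern maximal risk. Their least favourable laws vary with $n$, so they do not contradict limit theorems for a fixed law. When $\delta<\infty$, these sequences contain runs of repeated observations. The mixing condition of THY allows such runs, while the bounded joint densities assumed by Kong, Linton and Xia (2010) exclude them.

## Appendix

### A.1 Preliminaries

Write $Z_i=(\mathbf X_i,\varepsilon_i)$. If $|F|\le1$, then $|\mathrm{Cov}\{F(Z_0),F(Z_k)\}|\le2\min(P|F|,\beta_k)$. Also $\sum_{k\ge1}\min(u,k^{-\delta})\le Cu^\theta$ for $u\le1$ and finite $\delta$. Hence
$$E\{(P_N-P)F\}^2\le Cn^{-1}(P|F|)^\theta. \tag{A.1}$$
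If $F$ takes values in a Euclidean space and $\|F\|\le B$, the definition of $\beta_k$ gives $|E\langle F(Z_0),F(Z_k)\rangle-\|PF\|^2|\le2B^2\beta_k$. Since $\sum\beta_k\le C$,
$$E\|(P_N-P)F\|^2\le CB^2/n, \tag{A.2}$$
whatever the dimension of the space. Both bounds are immediate for $\delta=\infty$.

In Section 3 we have $h_n/2\le h\le h_n$. Thus (2), $M(h)\ge h$ and $r\ge1$ give
$$M(h)^\theta\le Cnh^{2r+2},\qquad nh^{2r+2-\theta}\ge c,\qquad \min(nh^{2r+1},nh^{r+2},nh^3)\ge c. \tag{A.3}$$

We use three standard facts.

- A symmetric unimodal variable has the law of $SU$, with $S\ge0$ independent of $U$, and $U$ uniform on $[-1,1]$. This is Khintchine's theorem, see Feller (1971, Section V.9).
- A stationary Markov chain with kernel $\Pi$ and marginal law $\pi$ has $\beta_k=\int\|\Pi^k(v,\cdot)-\pi\|_{TV}\,d\pi(v)$, see Davydov (1973).
- If two laws of the data satisfy $\mathrm{KL}\le1/2$ and their targets differ by $\Delta$, every estimator has absolute risk at least $\Delta/4$ under one of them. This follows from Pinsker's inequality, see Tsybakov (2009, Chapter 2).

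Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. For $|a|\le1\le\sigma$,
$$\int\frac{\{\phi_\sigma(y-a)-\phi_\sigma(y)\}^2}{\phi_\sigma(y)}\,dy=e^{a^2/\sigma^2}-1\le\frac{2a^2}{\sigma^2}. \tag{A.4}$$

### A.2 Proof of Lemma 1

Put $\bar Q_1=Q_1$ and $\bar Q_2=Q_2/(1-p_1)$. Their masses satisfy $\bar p_s\le\min(1,2p_s)$. Extend $\bar Q_s$ to a probability $\pi_s$ by placing the remaining mass on an extra state, "off".

Let $V^s$ be the stationary chain that is redrawn from $\pi_s$ with probability $a_s$ at each step, and otherwise keeps its value. We take $a_s=\min(1,Kp_s^{1/\delta})$ for a constant $K$, and $a_s=1$ if $\delta=\infty$. Let $W$ be an independent sample from the normalized measure $Q-Q_1-Q_2$, or from any law if this measure vanishes. The sequences $V^1$, $V^2$ and $W$ are independent.

At time $i$, observe $V_i^1$ if it is not off. Otherwise observe $V_i^2$ if it is not off, and otherwise observe $W_i$. This sequence is stationary with marginal law $Q$. For $Q'$, replace each $Q_s$ by $(1+u_s)Q_s$. This changes neither the masses nor the law of $W$.

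The $k$ step kernel of $V^s$ is $(1-a_s)^k$ times the identity plus $1-(1-a_s)^k$ times $\pi_s$. The point mass at "off" is at distance $\bar p_s$ from $\pi_s$. Therefore
$$\beta_k(V^s)\le2\bar p_s(1-a_s)^k .$$
This is zero if $a_s=1$ or $p_s=0$. Otherwise $e^{-x}\le(\delta/x)^\delta$ bounds it by $4(\delta/K)^\delta k^{-\delta}$. Mixing coefficients are subadditive over independent sequences and do not increase under coordinatewise maps. So (A1) holds for $K$ large enough.

Revealing both chains, their redraw times and $W$ can only increase the divergence. The redraw times have the same law under both hypotheses. Chain $s$ makes on average at most $1+na_s$ draws. The divergence of one draw is at most its $\chi^2$ divergence, which is $\int u_s^2\,d\bar Q_s\le2\int u_s^2\,dQ_s$. Adding these contributions proves the lemma.

### A.3 Proof of Theorem 1

In this proof $h=h_n$ and $M=M(h_n)$. Fix a smooth $\psi$ supported in $(-1/2,1/2)$, with $\psi(0)=\sup|\psi|=1$ and $\int\psi=0$. Put
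$$g(x)=\Delta\,\psi\{(x-t)/h\},\qquad\Delta=\eta h^r,$$
where $\eta\le1$ is a small constant. The two hypotheses are $m=0$ and $m(\mathbf x)=g(x_\alpha)$, with the same law of $(\mathbf X,\varepsilon)$. Call the resulting laws of $(\mathbf X,Y)$ $Q$ and $Q'$.

The clean design is uniform and the clean errors are $N(0,1)$. Let $\Omega$ be the uniform law on the slab $\{|x_\alpha-t|\le h/2\}$, which lies in the cube for large $n$. The outlier design will be $\Omega$ or uniform. In both cases $Eg(X_\alpha)=0$, so (A2) holds for small $\eta$. The laws $Q$ and $Q'$ agree outside the slab.

Below, $\Omega f$ denotes the measure $\Omega(d\mathbf x)f\,dy$, and $g$ stands for $g(x_\alpha)$. Every nonzero piece $Q_s$ will have mass at least $ch\ge c/n$. Lemma 1 then reads
$$\mathrm{KL}\le Cn\sum_sp_s^{1-\theta}\int u_s^2\,dQ_s. \tag{A.5}$$
It suffices to show that $\mathrm{KL}\le Cn\Delta^2h^2M^{-\theta}$. By (2) this equals $C\eta^2$, and the two point bound gives $R_n\ge\Delta/4$ for small $\eta$.

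*Class N with $\nu\ge2M$.* The outliers have design $\Omega$ and errors $N(0,\sigma^2)$, where $\sigma=\nu/M\ge2$. On the slab, $Q=\Omega\{(1-\nu)h\phi+\nu\phi_\sigma\}$. We move a part of the outlier law into the clean part, by setting
$$Q_1=\Omega\{(1-\nu)h+M/2\}\phi,\qquad Q_2=\Omega\{\nu\phi_\sigma-M\phi/2\},$$
$$u_1Q_1=\Omega(1-\nu)h\{\phi(y-g)-\phi(y)\},\qquad u_2Q_2=\Omega\,\nu\{\phi_\sigma(y-g)-\phi_\sigma(y)\}.$$
For $|a|\le1$ we have $(y-a)^2/\sigma^2\le y^2+1/2$, and hence
$$\nu\phi_\sigma(y-a)=M\phi\{(y-a)/\sigma\}\ge M\phi(y)/2 .$$
This shows that $u_2\ge-1$, and clearly $u_1\ge-1$. Moreover $\nu\phi_\sigma\ge M\phi$, so $Q_2\ge\Omega\,\nu\phi_\sigma/2$. The masses satisfy $M/2\le p_1\le3M/2\le3/8$ and $\nu/2\le p_2\le\nu$. By (A.4),
$$\int u_1^2\,dQ_1\le\frac{4h^2\Delta^2}M,\qquad\int u_2^2\,dQ_2\le\frac{4\nu\Delta^2}{\sigma^2}=\frac{4M^2\Delta^2}\nu .$$
Thus (A.5) gives $\mathrm{KL}\le Cn\Delta^2(h^2M^{-\theta}+M^2\nu^{-\theta})$. Since $\nu\ge(h+\nu)/2$, equation (1) gives $M^2\nu^{-\theta}\le2h^2M^{-\theta}$, as required.

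*Class N with $\nu<2M$.* Now $h+\nu\le3M$, so (1) gives $M\le\sqrt3\,h$. Take $P^{\rm out}=P^{\rm in}$, $Q_1=\Omega\,h\phi$, $u_1=\phi(y-g)/\phi(y)-1$ and $Q_2=0$. Then (A.4) and (A.5) give $\mathrm{KL}\le Cn\Delta^2h^{2-\theta}\le Cn\Delta^2h^2M^{-\theta}$.

*Class U.* It contains class N and has the same $h_n$.

*Class S.* Put $p=(1-\nu)h+\nu$, which lies in $[M/2,M]$, and $\sigma=p/\{(1-\nu)h\}\ge1$. Then
$$p\phi_\sigma(y)=(1-\nu)h\phi(y/\sigma)\ge(1-\nu)h\phi(y).$$
The difference of the two sides is symmetric and has integral $\nu$. Take it as $\nu$ times the outlier error density, with outlier design $\Omega$. On the slab, $Q=\Omega\,p\phi_\sigma$. Let this measure be $Q_2$, with $u_2=\phi_\sigma(y-g)/\phi_\sigma(y)-1$ and $Q_1=0$. Then $\int u_2^2\,dQ_2\le2h^2\Delta^2/p$, and (A.5) gives $\mathrm{KL}\le Cn\Delta^2h^2M^{-\theta}$.

### A.4 Proof of Theorem 2

Constants may now depend on $\nu$ and $c_0$. Use the hypotheses of A.3 with $h=n^{-1/(2r+D^*)}$ and outlier design $\Omega$. In class U, take outlier errors uniform on $[-c_0-1,c_0+1]$ and put $M=1$. In class N, take $\sigma=h^{-1/3}$ and put $M=h^{1/3}$. In both cases $nh^{2r+2}=M^\theta$.

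Let $Q,Q'$ now be the two laws of $(\mathbf X,Y^*)$. Let $\Lambda$ be Lebesgue measure on $[-c_0,c_0]$ plus a unit mass at $*$. The outliers alone give $Q\ge cM\,\Omega\otimes\Lambda$ for large $n$.

We claim that $Q'-Q$ has density at most $Ch\Delta$ in absolute value with respect to $\Omega\otimes\Lambda$. The clean part satisfies this because it has mass at most $h$ in the slab. The law of $Y^*$ for the uniform outliers does not change under a shift by at most one. For the normal outliers, $|\phi_\sigma'(y)|\le(c_0+1)\sigma^{-3}=(c_0+1)h$ on $[-c_0-1,c_0+1]$, which also controls the change in the mass at $*$. This proves the claim.

Take $Q_1=cM\,\Omega\otimes\Lambda$, with $c$ so small that $p_1\le1/2$, and take $Q_2=0$. Then $|u_1|\le Ch\Delta/M\le1$, and Lemma 1 gives
$$\mathrm{KL}\le Cn\Delta^2h^2M^{-\theta}=C\eta^2 .$$

It remains to realize these sequences within the model. Under each hypothesis, replace every $*$ by a draw from the conditional law of $Y$ given $\mathbf X$ and $|Y|>c_0$, using a fresh independent uniform variable at each time. The resulting sequence is stationary and has the required marginal law. Its mixing coefficients are no larger. A rejecting estimator sees only the original sequence, so the two point bound applies.

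### A.5 Proof of Lemma 2

By oddness it suffices to treat $u>0$. For $\Psi^\circ$, symmetry gives
$$E\Psi^\circ(\varepsilon+u)=\int_0^uE\{1+(\varepsilon+v)^2\}^{-3/2}\,dv .$$
The logarithm of $(1+y^2)^{-3/2}$ is Lipschitz. So for $u\le B$ the integral is comparable to $u\,E(1+\varepsilon^2)^{-3/2}$. This proves (i), and (ii) follows from Chebyshev's inequality.

Write $\Psi_\tau(y)=yw(y)$ with $w(y)=(1+y^2)^{-2}+\tau(1+y^2)^{-1/2}$, and note that $|(\log w)'|\le2$. Represent $\varepsilon=SU$. For $S>0$, oddness gives
$$E\{\Psi_\tau(SU+u)\mid S\}=\frac1{2S}\int_{|S-u|}^{S+u}yw(y)\,dy .$$
On this range $|y-S|\le u$, and the same expression with $w=1$ equals $u$. The conditional mean therefore lies between $e^{-2u}uw(S)$ and $e^{2u}uw(S)$. This also holds for $S=0$. We obtain (i), together with $\kappa\asymp Ew(S)$.

If $E\varepsilon^2\le1$, then $ES^2\le3$, which gives (ii). Finally,
$$E\{(1+\varepsilon^2)^{-1}\mid S\}=\frac{\arctan S}S\le\frac C{\sqrt{1+S^2}}\le\frac{Cw(S)}\tau,$$
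which gives (iii).

### A.6 Proof of Lemma 3

Let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm on the cube. Let $\Phi$ be the vector of an orthonormal basis of the additive cellwise polynomials of degree less than $r$. Then $\|\Phi(\mathbf x)\|^2\le CJ$ for all $\mathbf x$. Put $g^0=\bar\mu+\sum_jg_j^0$, $v=\tilde m-g^0$ and $\chi=1(|\varepsilon|\le2)$.

For $\ell(y)=\sqrt{1+y^2}$ and $u$ in a fixed bounded interval, Taylor's formula gives
$$cu^2\chi\le\ell(\varepsilon-u)-\ell(\varepsilon)+\Psi^\circ(\varepsilon)u\le u^2/2 .$$
Apply the left inequality to $u=\tilde m-m$ and the right one to $u=g^0-m$. Since $\tilde m$ is a minimizer and $|g^0-m|\le Ch^r$, we get
$$cP_N[v^2\chi]\le P_N[\Psi^\circ(\varepsilon)v]+Ch^{2r}\le\|v\|_2\,\|P_N\Psi^\circ(\varepsilon)\Phi\|+Ch^{2r}.$$

The clean observations give $P[v^2\chi]\ge\frac38f_0\|v\|_2^2$. Let $\mathcal E$ be the event that the Frobenius norm of $(P_N-P)\chi\Phi\Phi^\top$ is at most $f_0/4$. On $\mathcal E$ we have $P_N[v^2\chi]\ge\frac18f_0\|v\|_2^2$, and so
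$$\|v\|_2\le C\{h^r+\|P_N\Psi^\circ(\varepsilon)\Phi\|\}.$$

By symmetry, $P\Psi^\circ(\varepsilon)\Phi=0$. Hence (A.2) and (A.3) give
$$E\|P_N\Psi^\circ(\varepsilon)\Phi\|^2\le CJ/n\le Ch^{2r},\qquad \Pr(\mathcal E^c)\le CJ^2/n\le Ch^r .$$
As $v$ is bounded, $E\|v\|_2\le Ch^r$.

The constant and the centred components of $v$ are orthogonal. On a cell, a polynomial $q$ of degree less than $r$ satisfies $h\sup q^2\le C\int q^2$. Therefore $\rho\le C(h^r+\|v\|_2)$.

### A.7 Proof of Lemma 4

The set $G_k$ has Lebesgue measure at least $2^{-d}h/r$. By Lemma 2, the outliers contribute a nonnegative amount to $\mathcal K_k$ and the clean observations contribute at least $ch$. Thus $\mathcal K_k\ge ch$.

*Stochastic error.* Let $T_k$ be the supremum of $|S_k(q)-ES_k(q)|$ over the polynomials of degree less than $r$ with $\sup_I|q|\le A+1$. Write $q(x)=\sum_{i<r}\gamma_i\{(x-x_I)/h\}^i$, where $x_I$ is the left end of $I$. The vector $\gamma$ lies in a fixed cube.

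Applying the fundamental theorem of calculus in each coordinate, a smooth function $F$ on this cube satisfies
$$\sup|F|\le C\sum_{H\subset\{0,\dots,r-1\}}\int|\partial_HF|,$$
where $\partial_H$ differentiates once in each $\gamma_i$ with $i\in H$.

For $\Psi^\circ$, each $\partial_HS_k$ is the block average of a function bounded by $C1_{G_k}$. For $\Psi_\tau$, it is the block average of a sum of two functions, bounded by $C1_{G_k}(1+\varepsilon^2)^{-1}$ and $C\tau1_{G_k}$. Now apply (A.1) and Lemma 2(iii). In the two cases we obtain
$$ET_k\le Cn^{-1/2}p_*^{\theta/2},\qquad ET_k\le Cn^{-1/2}\{(\mathcal K_k/\tau)^{\theta/2}+\tau p_*^{\theta/2}\}.$$
Since $\theta/2<1$ and $\mathcal K_k\ge ch$, both give
$$ET_k/\mathcal K_k\le CV/(h\sqrt n). \tag{A.6}$$

*Signs of the estimating functions.* Let $q^0$ be the polynomial that equals $g_j^0$ on $I$, and put $a=e+\bar m_j-q^0$. The argument of the score in $S_k(q)$ is $\varepsilon+a-(q-q^0)$. By Lemma 2(i), for bounded $a$ and bounded $u\ge0$,
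$$E\{\Psi(\varepsilon+a-u)\mid\mathbf X=\mathbf x\}\le\kappa(\mathbf x)\,(C|a|-u/C).$$
To check this, treat $a\le u$ and $a>u$ separately. Define
$$\omega=\max_k\frac{T_k+P[1_{G_k}\kappa|a|]}{\mathcal K_k}.$$
It follows that for some constant $C_1$, and all $q$ with $\sup_I|q|\le A+1$,
$$\inf_{I_k}(q-q^0)>C_1\omega\ \Rightarrow\ S_k(q)<0,\qquad\sup_{I_k}(q-q^0)<-C_1\omega\ \Rightarrow\ S_k(q)>0. \tag{A.7}$$

*Conclusion.* Suppose that $C_1\omega<1$. By (A.7), the pair $(q^0,s)$ is feasible for every $s\in(C_1\omega,1]$. The feasible set is compact, so a minimizing pair $(\hat q,\hat s)$ exists and $\hat s\le C_1\omega$. From (4) and (A.7),
$$\inf_{I_k}(\hat q-q^0)\le2C_1\omega,\qquad\sup_{I_k}(\hat q-q^0)\ge-2C_1\omega .$$
So the closure of each $I_k$ contains a point where $|\hat q-q^0|\le2C_1\omega$. These $r$ points are at least $h/(2r)$ apart, and Lagrange interpolation gives $\sup_I|\hat q-q^0|\le C\omega$.

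If $C_1\omega\ge1$, the same bound holds because both polynomials are bounded by $A$. Take expectations, and use (A.6) and $|a|\le|e|+Ch^r$.

### A.8 Proof of Theorem 3

The joint law of the four blocks is within total variation distance $3\beta_N\le C/n$ of the product of their laws. The estimator and the target are bounded, and $1/n\le Ch^r$. We may therefore assume that the blocks are independent.

*Trimming.* Let $\zeta^2$ be the sum of the squares of $\hat P-P$ over all sets $\langle j,I\rangle$ and all sets $\langle j,I\rangle\cap\langle l,I'\rangle$ with $j\ne l$. A point belongs to at most $d^2$ of these sets, so (A.2) gives $E\zeta^2\le C/n$. Put $\xi=1+h^{-3/2}\zeta$. By (A.3), $E\xi\le C$.

For a light cell, at least $J/2$ cells have at least as much empirical mass. The same is true of a kept cell within its slab. Hence, for light $(j,I)$ and kept $(l,I')$,
$$\hat P\langle j,I\rangle\le2h,\qquad P\langle j,I\rangle\le2h\xi,\qquad\hat P(\langle j,I\rangle\cap\langle l,I'\rangle)\le4h^2 .$$
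All the sets $G$ used by the procedure have Lebesgue measure at least $2^{1-d}$.

*Nuisance components.* Let $E_{01}$ denote expectation given blocks 0 and 1, and fix a light $(j,I)$. For its local fit, the Cauchy–Schwarz inequality gives
$$P[1_{G_k}|e|]\le2h\xi|\tilde\mu-\bar\mu|+\sum_{l\ne j}\Big\{4h^2\sum_{I'}e_{l,I'}+\zeta\Big(\sum_{I'}e_{l,I'}^2\Big)^{1/2}\Big\}\le Ch\xi\rho .$$
Apply Lemma 4 with $p_*=2h\xi$. Here $\kappa\le1$ and $\mathcal K_k\ge ch$, and (A.3) gives $V/(h\sqrt n)\le C\xi h^r$. Therefore
$$E_{01}\sup_I|\check m_j-\bar m_j|\le C\xi\rho\qquad\text{for every light }(j,I). \tag{A.8}$$

*Target component.* Fix any cell $I$ of coordinate $\alpha$, and apply Lemma 4 given blocks 0, 1 and 2. By (A3) we may take $p_*=(h+\nu)/f_0$. In class S, this gives $V\le CM(h)^{\theta/2}$. In classes U and N, the choice $\tau=h/M(h)$ and equation (1) give
$$(h/\tau)^\theta=M(h)^\theta=\tau^2(h+\nu)^\theta,$$
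so the same bound on $V$ holds. By (A.3), $V/(h\sqrt n)\le Ch^r$.

By (A.8), the offset error satisfies $E_{01}|e(\mathbf x)|\le C\xi\rho$ at every $\mathbf x$ with $\mathbf x_{(-\alpha)}\in G$. The weights $1_{G_k}\kappa/\mathcal K_k$ integrate to one and depend only on block 0. Averaging over block 2 therefore gives
$$E_{01}\sup_I|\hat g-\bar m_\alpha|\le C\xi\rho .$$
Averaging over block 1 and using Lemma 3, we obtain
$$E\{|\hat g(x)-\bar m_\alpha(x)|\mid\text{block }0\}\le C\xi h^r\qquad\text{for every }x\in[0,1]. \tag{A.9}$$

*Centring.* By (A2), $m_\alpha=\bar m_\alpha-P\bar m_\alpha(X_\alpha)$. Hence
$$|\hat m_\alpha(t)-m_\alpha(t)|\le|\hat g(t)-\bar m_\alpha(t)|+\hat P|\hat g-\bar m_\alpha|+|(\hat P-P)\bar m_\alpha| .$$
The first two terms have expectation at most $Ch^r$, by (A.9) and $E\xi\le C$. The third has expectation at most $Cn^{-1/2}\le Ch^r$, by (A.2). This proves the theorem.
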